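# Nonlinear transformers can learn features from their own outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nishikawa et al. (2025) showed that one softmax attention head can extract the feature of a single-index model $y\approx\sigma_*(\langle\beta,x\rangle)$ from a prompt. We ask what happens when this frozen head labels random inputs and then reads those labels as its next prompt. The new prompt contains no new information, yet repeating the step polynomially reduces the number of real examples needed. For an even link with generative exponent $k$ in dimension $r$, one forward pass needs $\Omega(r^k)$ examples, whereas self-labelling succeeds with $\tilde O(r^{k-1})$. For even polynomial links this is $\tilde O(r)$, which is optimal up to logarithms and improves the earlier guarantee of $\tilde O(r^3)$. With $N$ real examples, the error drops from the trivial level to the noise level at round $R_*=\tilde\Theta(r^{k/2}/\sqrt N)$, and we determine $R_*$ including its leading constant. The gain comes from the label term in the attention score and disappears without it.

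## 1 Introduction

In in-context learning (ICL), a transformer with fixed weights predicts a label from the examples in its prompt. Single-index models are a standard test of whether it can adapt to a hidden direction $\beta$ that changes between prompts. When $\beta$ lies in an $r$-dimensional subspace, Oko et al. (2024) obtained a prompt length governed by the degree of $\sigma_*$. Nishikawa et al. (2025) replaced the degree by the generative exponent $k$, proving that $\tilde O(r^{3k/2})$ examples suffice for polynomial links. Their key observation is that softmax attention weights each example by $e^{y_i/\rho}$, and so transforms the labels nonlinearly.

**The Cost of One Forward Pass.** Given the query, a head sees each input through a single projection. This forces $\Omega(r^k)$ examples (Proposition 3). For phase retrieval, $\sigma_*\propto\mathrm{He}_2$, that is the kernel rate $r^2$, although spectral methods need only $O(r)$ examples.

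**Self-Labelled Prompts.** The head returns a scalar, which can itself serve as a label. We can therefore draw Gaussian inputs, label them with the head, and use them as a new prompt. The transformation $e^{y/\rho}$ then acts on the head's own outputs.

**Q1:** *Can a frozen attention head improve its inference-time features by reading only what it has written?*

**Q2:** *If so, how many real examples are $R$ rounds of self-labelling worth?*

### 1.1 Our Contributions

We answer both questions for even links. These include all polynomials with $k>1$.

**Theorem 1** (informal). *Suppose $r^{k-1}\ll N\ll r^k$, so that one pass over $N$ real examples is no better than a constant predictor. Under repeated self-labelling, the error stays trivial until round $(1-o(1))R_*$ and reaches the noise level by round $(1+o(1))R_*$, where $R_*=\tilde\Theta(r^{k/2}/\sqrt N)$ is explicit.*

- Up to logarithms, $R\le\sqrt r$ rounds are worth a factor $R^2$ in real examples.
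- No weight is updated, and the real prompt is discarded after the first round.
- If the label is removed from the attention score after the first round, the error stays trivial.

The proof rests on an exact identity: on labels that are a quadratic form in the input, the head acts on the matrix of that form by $M\mapsto M(I-\theta M)^{-2}$. The remaining work is to follow a planted eigenvalue, initially almost as small as $r^{-1/2}$, through polynomially many noisy applications of this map.

### 1.2 Related Work

**In-context Learning of Single-index Models.** Oh et al. (2025) extended inference-time feature learning to Mamba. Gu et al. (2026) studied the regime of linear prompt length for links with a nonzero linear component. The closest work is Kuwataka & Suzuki (2025). They also evaluate this head on fresh Gaussian queries, but use the centered outputs as targets for a test-time gradient step, with $\tilde O(r^{k+2})$ real examples. Wu, Zhang & Cao (2026) showed that a looped transformer with a vector state can be trained to run the power method.

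**Learning from Self-generated Labels.** Self-generated demonstrations appear in Chen et al. (2023), and Fu et al. (2025) studied collapse in such ICL loops. Li et al. (2025) iterate pseudo-labels in context, on unlabeled data that carry information about the task. Ours carry none. Repeated self-distillation of regressors that are linear in the labels was analyzed by Mobahi et al. (2020), who noted its resemblance to power iteration, and by Pareek et al. (2024) and Wu, Yang & Sun (2026). Estimating $\beta$ by the top eigenvector of a label-weighted covariance is classical (Mondelli & Montanari, 2019; Lu & Li, 2020). Our contribution is that self-labelling carries out such a computation, together with its exact duration.

## 2 Preliminaries

**Notations.** Asymptotics are as $r\to\infty$. We write $L=\log r$, and $\tilde O$ hides powers of $L$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Matrix error terms are in operator norm unless stated otherwise. For $z\sim\mathcal N(0,1)$, let $\mathrm H(f,i)=\mathbb E[f(z)\mathrm{He}_i(z)]$. For a symmetric matrix $M$, let
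$$q_M(x)=(x^\top Mx-\operatorname{tr}M)/\sqrt2 .$$

The *generative exponent* $k$ is the least $i\ge1$ such that $\mathrm H(T\circ\sigma_*,i)\neq0$ for some square-integrable transformation $T$ (Damian et al., 2024). Let $J$ be the least power with
$$h:=\mathrm H(\sigma_*^J,k)\ne0 .$$
Nonconstant even polynomials have $k=2$ and $J<\infty$ (Lee et al., 2024, Proposition 6). For bounded links, $J<\infty$ because polynomials are dense among the transformations. Even links have even $k$, and $z^2e^{-z^2}$ has $k=4$ (Damian et al., 2024).

## 3 Problem Setting

### 3.1 Task Setup

**Assumption 2.** *Examples are i.i.d., with $x\sim\mathcal N(0,I_d)$ and $y=\sigma_*(\langle\beta,x\rangle)+\zeta$. The noise is $\zeta\sim\mathrm{Unif}\{\pm\tau\}$, and $\beta$ is uniform on the unit sphere of a fixed $r$-dimensional subspace. The link is even, has mean zero and variance one, and is either a polynomial of degree $P$ or bounded and continuous. In the latter case we set $P=2$.*

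We use the absolute prediction error. Its floor is $\tau$, and the best constant predictor attains $\mathcal E_0=\min_c\mathbb E|y-c|$.

### 3.2 Student Model and Self-Labelling Algorithm

The head of Nishikawa et al. averages the labels with softmax scores $(y_i+x_i^\top\Gamma x)/\rho$. Their pretraining yields $\Gamma\approx\Pi/(\kappa\sqrt r)$, where $\Pi$ projects onto the task subspace. We take this value exactly, so we may assume $d=r$. We set
$$\rho=L^{C_\rho},\qquad \kappa=L^{C_\kappa},\qquad C_\rho\ge P/2+1,\qquad C_\kappa\ge k+1 .$$
This covers their choices of exponents when $d\le\mathrm{poly}(r)$. Write $t=1/\rho$, $\gamma=1/(\rho\kappa)$ and $\varepsilon=\gamma/\sqrt r$.

Since the link is even, we enter each example twice, as $(\pm x_i,y_i)$. The output of the head on a prompt $S$ is then
$$g_S(x)=\frac{\sum_i y_ie^{ty_i}\cosh(\varepsilon\langle x_i,x\rangle)}{\sum_i e^{ty_i}\cosh(\varepsilon\langle x_i,x\rangle)} .$$

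**Algorithm 1** (Self-labelling). Let $S_1$ be the $N$ real examples and let $n=r^4$. For $s=1,\dots,R$:

1. Compute the empirical mean and standard deviation of $g_{S_s}$ on $n$ fresh Gaussian inputs.
2. Set $\ell_s=(g_{S_s}-\text{mean})/\text{sd}$. If $s=1$, multiply by $\operatorname{sign}(h)$.
3. Draw $n$ more Gaussian inputs $x_i$ and set $S_{s+1}=\{(x_i,\ell_s(x_i))\}_{i\le n}$.

The prediction is $F(\ell_R(x))$ for a *readout* $F$, meaning a fixed continuous function of polynomial growth. Its error on a fresh example is
$$\mathcal E_R(F)=\mathbb E_{x,\zeta}|F(\ell_R(x))-y| .$$

The readout plays the role of the final MLP. We call it *matched* if $F(\mathrm{He}_2(z)/\sqrt2)=\sigma_*(z)$. One example is $F(u)=\sigma_*\big(\sqrt{(1+\sqrt2u)_+}\big)$. For $\sigma_*=\mathrm{He}_2/\sqrt2$ the identity is matched, so the labels fed back are the model's own predictions.

## 4 Main Result: Self-Labelling Recovers the Feature

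### 4.1 Main Theorem

Define
$$R_*=\frac{(J-1)!\,(k-2)!!\,\sqrt{1+\tau^2}}{2\sqrt2\,|h|}\;\rho^{J}(\rho\kappa)^{k-2}\;\frac{r^{k/2}}{\sqrt N}.$$

**Theorem 1.** *Under Assumption 2, there is a constant $C_0=C_0(\sigma_*,C_\rho,C_\kappa)$ with the following property. Let $r^{k-1}L^{C_0}\le N=o(r^k)$, so that $R_*\le\sqrt r$. Fix $\eta\in(0,1)$ and a readout $F$. With probability $1-o(1)$, the following hold uniformly over $R\le r^{3/4}$.*

1. *(Before the threshold) If $R\le(1-\eta)R_*$, then $\mathcal E_R(F)\ge\mathcal E_0-o(1)$.*
2. *(After the threshold) If $R\ge(1+\eta)R_*$, then*
$$\big\|\ell_R-\mathrm{He}_2(\langle\beta,\cdot\rangle)/\sqrt2\big\|_{L^2}=o(1),$$
*and $\mathcal E_R(F)\le\tau+o(1)$ if $F$ is matched.*
3. *(Role of the label in the score) If rounds $s\ge2$ instead use $t=0$, then $\mathcal E_R(F)\ge\mathcal E_0-o(1)$ for every such $R$.*

No choice of weights lets a single pass succeed in this range.

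**Proposition 3.** *Let $\Gamma$ be arbitrary, and consider any predictor that is a measurable function of $x$ and $(y_i,x_i^\top\Gamma x)_{i\le N}$. If $N=o(r^k)$, its expected error is at least $\mathcal E_0-o(1)$.*

### 4.2 Implications of the Main Theorem

**(i) A polynomial gain without new information.** Self-labelling saves a factor $\tilde\Omega(r)$ over every one-pass head, at any temperature and with any MLP. For polynomial links the resulting $\tilde O(r)$ is optimal up to logarithms, since $o(r)$ inputs span a subspace nearly orthogonal to $\beta$.

**(ii) An exchange rate between rounds and examples.** Success is determined by the product $R\sqrt N$. For $\sigma_*=\mathrm{He}_2/\sqrt2$, the threshold is
$$R\sqrt N=\tfrac14\sqrt{1+\tau^2}\,\rho\,r .$$

**(iii) A second use of the softmax nonlinearity.** On real labels, the factor $e^{ty}$ exposes the generative exponent. On self-generated labels, it amplifies the largest eigenvalue relative to the others.

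### 4.3 Comparison Against Prior Work

| Method | Real examples, even polynomial link |
|---|---|
| Softmax head (Nishikawa et al., 2025) | $\tilde O(r^3)$ |
| Mamba (Oh et al., 2025) | $\tilde O(r^6)$ |
| Test-time training (Kuwataka & Suzuki, 2025) | $\tilde O(r^4)$ |
| Any one-pass head (Proposition 3) | $\Omega(r^2)$ |
| Frozen head with self-labelling (Theorem 1) | $\tilde O(r)$ |

The first three results include pretraining guarantees, whereas we take $\Gamma$ and the readout as given. Our saving is in real examples. The synthetic prompts are long, and we have not optimized their length $n$.

## 5 Proof Overview

### 5.1 The Real Prompt Plants a Small Spike

When $N\ll r^k$, the first output is essentially a random quadratic form, and almost none of its variance comes from $\beta$. However, the noise is spread over $r$ eigenvalues, while the signal sits in one direction. We show that $\ell_2\approx q_{M_2}$, where
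$$\|M_2\|_F=1,\qquad M_2=\lambda\beta\beta^\top+o(\lambda),\qquad \lambda:=\frac{\rho}{2\sqrt2R_*}=o(1).$$

### 5.2 Softmax Acts on the Spectrum

The head damps Hermite degree $i$ by roughly $\varepsilon^i$. After centering, even labels $\ell$ therefore produce nearly a quadratic form. Its matrix is proportional to
$$\mathcal C(\ell)=\operatorname{Cov}_\nu\big(\ell(x),xx^\top\big),\qquad \nu\propto e^{t\ell}\,\mathcal N(0,I).$$
If $\ell=q_M$, then $\nu$ is Gaussian with covariance $(I-\sqrt2tM)^{-1}$. Since $\mathcal C(\ell)=\partial_t\mathbb E_\nu[xx^\top]$,
$$\mathcal C(q_M)=\sqrt2\,M(I-\theta M)^{-2},\qquad\theta=\sqrt2t. \tag{5.1}$$
So each round approximately applies the map
$$\Phi(M)=\frac{M(I-\theta M)^{-2}}{\|M(I-\theta M)^{-2}\|_F}.$$

### 5.3 Locating the Threshold

Under $\Phi$, a small leading eigenvalue follows $\lambda_{s+1}\approx\lambda_s+2\theta\lambda_s^2$. Its reciprocal falls by $2\theta$ per round, so the spike takes over at round $1/(2\theta\lambda)=R_*$. When $t=0$, the map $\Phi$ is the identity.

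## 6 Conclusion and Future Direction

A frozen softmax head can recover a feature that one pass misses, by repeatedly labelling random inputs. Three questions remain. For $k\ge4$, our rate $r^{k-1}$ is above the rate $r^{k/2}$ of the partial trace estimator (Damian et al., 2024), and several heads might close this gap. We have also not analyzed feeding back the output of a nonlinear readout, or the effect of error in the pretrained $\Gamma$.

## A Preliminaries

We condition on $\beta$ until Appendix F. A quantity is *negligible* if it is $r^{-\omega(1)}$, uniformly over rounds. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $f\approx_\delta f'$ if $|f-f'|\le\delta$ outside a set of negligible Gaussian measure.

Call $x$ *typical* if $\sqrt r/2\le\|x\|\le2\sqrt r$ and $|\langle\beta,x\rangle|\le L$. Suppose a bound holds w.o.p. for each fixed typical $x$. By Fubini's theorem and Markov's inequality, w.o.p. it then holds outside a negligible set of $x$.

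We write $x'$ for an input in the prompt, $\hat{\mathbb E}$ for the average over the prompt, $K=x'x'^\top-I$, and $\xi=\varepsilon\langle x',x\rangle$. We use four facts.

**(A1) Quadratic forms.** If $\|M\|_F=1$, then $q_M$ has mean zero, variance one, and $\mathbb P(|q_M|>u)\le2e^{-cu}$. Hence $q_M\approx_{L^{3/2}}0$. By Cauchy–Schwarz, $\|\mathbb E[f(x')K]\|_F\le\sqrt2\|f\|_{L^2}$.

**(A2) Concentration.** Take $m$ i.i.d. copies of $(b,x')$, with $|b|\le B$ and $r\le m\le\mathrm{poly}(r)$. W.o.p., $\hat{\mathbb E}b$ is within $BL/\sqrt m$ of its mean, and $\hat{\mathbb E}[bx']$ and $\hat{\mathbb E}[bx'x'^\top]$ are within $O(B\sqrt{r/m})$ of theirs. These follow from Hoeffding's and Bernstein's inequalities with a net of the sphere.

For typical $x$, the variable $\xi$ is Gaussian with standard deviation at most $2\gamma$. We may therefore treat it as bounded by $\gamma L\le1$. Truncating it changes the sample with negligible probability, and changes the means below by negligible amounts.

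**(A3) Dilation.** Let $f^\#(x)=f(\sqrt{1+\varepsilon^2}\,x)$. The density of $\mathcal N(0,(1+\varepsilon^2)I)$ relative to $\mathcal N(0,I)$ has second moment $(1-\varepsilon^4)^{-r/2}\le2$. By Cauchy–Schwarz, negligible sets remain negligible under this dilation.

**(A4) Standardization.** Let $g=\mu+bf$, where $b>0$, $f\approx_\delta q_M$, $\|M\|_F=1$ and $1/r\le\delta\le1/4$. W.o.p., the standard deviation computed in Algorithm 1 is $b(1+O(\delta))$, and the standardized function is $\approx_{L^2\delta}q_M$.

Indeed, the batch mean and standard deviation of $q_M$ are within $\tilde O(r^{-2})$ of $0$ and $1$. Replacing $q_M$ by $f$ changes each by at most $\delta$. The claim then follows from (A1).

## B A Self-Labelled Round

Both lemmas hold for $0\le t\le1/\rho$, with constants that do not depend on $\ell$.

**Lemma 4.** *Let $\ell$ be even, with $|\ell|\le\rho$ and $\|\mathcal C(\ell^\#)\|_F\ge1$. Let $S$ consist of $n$ i.i.d. pairs $(x',\ell(x'))$, and let $\ell^+$ be the standardization of $g_S$. W.o.p., $\|\ell^+\|_\infty=\tilde O(r)$ and*
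$$\ell^+\approx_{\tilde O(1/r)}q_M,\qquad M=\mathcal C(\ell^\#)/\|\mathcal C(\ell^\#)\|_F .$$

*Proof.* Put
$$w=e^{t\ell}/\mathbb Ee^{t\ell^\#},\qquad \mu=\mathbb E[w^\#\ell^\#],\qquad a=(\ell-\mu)w .$$
The functions $w$ and $a$ are even and bounded by $\tilde O(1)$. They satisfy $\mathbb Ew^\#=1$, $\mathbb Ea^\#=0$ and $\mathbb E[a^\#K]=\mathcal C(\ell^\#)$. Moreover,
$$g_S(x)-\mu=\hat{\mathbb E}[a\cosh\xi]\big/\hat{\mathbb E}[w\cosh\xi].$$
By (A2), both averages are within $\tilde O(r^{-2})$ of their means. Evenness and a Gaussian shift give
$$\mathbb E[a\cosh\xi]=e^{\varepsilon^2\|x\|^2/2}\,\mathbb E\,a(x'+\varepsilon x)=e^{\varepsilon^2\|x\|^2/2}\,Ua^\#(x).$$
Here $U$ is the Ornstein–Uhlenbeck operator that multiplies Hermite degree $i$ by $\tilde\varepsilon^{\,i}$, with $\tilde\varepsilon=\varepsilon/\sqrt{1+\varepsilon^2}$. The same identity holds for $w$.

The function $a^\#$ has no constant or odd components, and its degree-two component is $q_{\mathcal C(\ell^\#)}/\sqrt2$. By Gaussian hypercontractivity, the higher components of $Ua^\#$ have $p$-norm at most
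$$\sum_{i\ge4}(\tilde\varepsilon\sqrt p)^i\|a^\#\|_\infty=\tilde O(r^{-2})\qquad\text{for }p=\log^2r .$$
By Markov's inequality they are $\tilde O(r^{-2})$ outside a negligible set. Likewise, $Uw^\#\approx_{\tilde O(1/r)}1$. Taking the ratio,
$$g_S\approx_{\tilde O(r^{-2})}\mu+\frac{\tilde\varepsilon^2}{\sqrt2}\|\mathcal C(\ell^\#)\|_F\,q_M .$$
Since $\tilde\varepsilon^{-2}=\tilde O(r)$ and $|g_S|\le\rho$, (A4) gives both claims. ∎

**Lemma 5.** *Let $|\ell|\le\rho$ and $\ell\approx_\delta q_M$, where $\|M\|_F=1$ and $1/r\le\delta\le1$. Then*
$$\|\mathcal C(\ell^\#)-\sqrt2M(I-\theta M)^{-2}\|_F=O(\delta).$$

*Proof.* We have $q_M^\#=(1+\varepsilon^2)q_M+\varepsilon^2\operatorname{tr}M/\sqrt2$. By (A1) and (A3), the function $f=\ell^\#-\varepsilon^2\operatorname{tr}M/\sqrt2$ satisfies $f\approx_{2\delta}q_M$. Adding a constant does not change $\mathcal C$, so
$$\mathcal C(\ell^\#)=\frac{\mathbb E[fe^{tf}K]}{\mathbb Ee^{tf}}-\frac{\mathbb E[fe^{tf}]\,\mathbb E[e^{tf}K]}{(\mathbb Ee^{tf})^2}.$$
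For $i=0,1$, we have $\|f^ie^{tf}-q_M^ie^{tq_M}\|_{L^2}=O(\delta)$. This follows from the mean value theorem and the tail bound in (A1) where $|f-q_M|\le2\delta$, and from Cauchy–Schwarz on the negligible remainder.

The denominators are bounded below. By the last inequality in (A1), replacing $f$ by $q_M$ changes the display by $O(\delta)$ in Frobenius norm. Now apply (5.1). ∎

## C The Real Prompt

**Lemma 6.** *With probability $1-o(1)$, the function $\ell_1$ and its first two derivatives are bounded by $\mathrm{poly}(r)$, and:*

*(a) $\ell_1\approx_{o(1)}q_{M_1}$, where $\|M_1\|_F=1$ and $\|M_1\|_2=o(1)$;*

*(b) outside a negligible set,*
$$\nabla^2\ell_1(x)=(1+o(1))\sqrt2\lambda\Big[\frac{\langle\beta,x\rangle^{k-2}}{\mathbb Ez^{k-2}}\beta\beta^\top+o(1)\Big].$$

*Proof.* W.o.p., all labels have magnitude at most $Y=L^{(P+1)/2}$. We may therefore replace $y$ by $y\,\mathbb I(|y|\le Y)$, which changes its moments negligibly. Note that $tY=o(1)$. Let $z=\langle\beta,x'\rangle$ and
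$$w=e^{ty}/\mathbb Ee^{ty},\qquad \mu=\mathbb E[wy],\qquad a=(y-\mu)w,$$
$$A_i=\mathbb E[a\,\mathrm{He}_i(z)],\qquad B_i=\mathbb E[w\,\mathrm{He}_i(z)].$$
Then $A_0=0$, $B_0=1$, $\mathbb Ea^2=1+\tau^2+o(1)$, and $|A_i|,|B_i|=O(\sqrt{i!})$.

Both $\mathbb E[a\mid z]$ and $\mathbb E[w\mid z]$ are bounded transformations of $\sigma_*(z)$. Hence $A_i=B_i=0$ for odd $i$ and for $1\le i<k$.

We compute $A_k$ by expanding the exponential, as in Lemma 9 of Nishikawa et al. Up to negligible error, $\mathbb E[y^i\mathrm{He}_k(z)]$ is $0$ for $i<J$ and $h$ for $i=J$. Therefore
$$A_k=t^{J-1}h/(J-1)!+O(t^J).\tag{C.1}$$

**Step 1: the quadratic term.** Let $\bar y=\hat{\mathbb E}[wy]/\hat{\mathbb E}w$ and $\hat a=(y-\bar y)w/\hat{\mathbb E}w$. Then $\hat{\mathbb E}\hat a=0$. By (A2),
$$\hat a=(1+\nu_1)a+\nu_2w,\qquad |\nu_1|,|\nu_2|=O(YL/\sqrt N).\tag{C.2}$$
Put $Q=\hat{\mathbb E}[\hat a\,x'x'^\top]=\hat{\mathbb E}[\hat aK]$. The matrix $Z=aK-A_2\beta\beta^\top$ is centered, and (A2) gives
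$$Q=A_2\beta\beta^\top+\hat{\mathbb E}Z+\tilde O(N^{-1/2}),\qquad\|\hat{\mathbb E}Z\|_2=\tilde O(\sqrt{r/N}).$$

Expand $\|\hat{\mathbb E}Z\|_F^2=N^{-2}\sum_{i,j}\langle Z_i,Z_j\rangle$. Since $\|K_i\|_F=(1+o(1))r$ for all $i$, the diagonal terms sum to $(1+o(1))(1+\tau^2)r^2/N$. By (A1), $\mathbb E\langle Z_1,Z_2\rangle^2\le\tilde O(1)\,\mathbb E\|Z_2\|_F^2=\tilde O(r^2)$. The off-diagonal sum thus has mean zero and variance $\tilde O(r^2/N^2)$, so it is $o(r^2/N)$ with probability $1-o(1)$.

Chebyshev's inequality and (C.2) also give $\operatorname{tr}Q=A_2+\tilde O(\sqrt{r/N})$. Finally, $A_2=o(r/\sqrt N)$: it vanishes if $k>2$, and it is $O(1)$ with $N=o(r^2)$ if $k=2$. Altogether,
$$\|Q\|_F=(1+o(1))\sqrt{1+\tau^2}\,\frac r{\sqrt N},\qquad\|Q\|_2+|\operatorname{tr}Q|=o(\|Q\|_F).\tag{C.3}$$

**Step 2: the remainder.** Let $\phi(\xi)=\cosh\xi-1-\xi^2/2$. For typical $x$, w.o.p.,
$$g_{S_1}(x)-\bar y=\frac{\frac{\varepsilon^2}2x^\top Qx+\hat{\mathbb E}[\hat a\phi(\xi)]}{1+O(\gamma^2L^2)} .$$
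The correlation between $\xi$ and $z$ is at most $2L/\sqrt r$ in magnitude. Since $A_i=0$ for $i<k$, the Hermite expansion gives
$$|\mathbb E[a\phi(\xi)]|\le(2L/\sqrt r)^k\|a\|_{L^2}\|\phi(\xi)\|_{L^2}=O(\gamma^4L^k/\sqrt N).$$
By (A2) and (C.2), it follows that $\hat{\mathbb E}[\hat a\phi(\xi)]=O(\gamma^4(L^k+YL^5)/\sqrt N)$.

Set $b=\varepsilon^2\|Q\|_F/\sqrt2\asymp\gamma^2/\sqrt N$. Using (C.3), we obtain $g_{S_1}=\text{const}+bf$, where
$$f\approx_\delta q_{Q/\|Q\|_F},\qquad \delta=O(\gamma^2(L^k+YL^5)).$$
Our choice of $\rho$ and $\kappa$ makes $L^2\delta=o(1)$. So (A4) proves (a), with $M_1=\operatorname{sign}(h)Q/\|Q\|_F$. It also shows that the computed standard deviation is $(1+o(1))b$.

The function $g_{S_1}$ and its first two derivatives are softmax cumulants of the labels and the vectors $\pm\varepsilon x_i$, whose norms are at most one. They are therefore $O(Y)$ everywhere, which gives the polynomial bounds.

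**Step 3: the Hessian.** Regard $g_{S_1}-\mu=\hat{\mathbb E}[a\cosh\xi]/\hat{\mathbb E}[w\cosh\xi]$ as a function of $u=\varepsilon x$. The ratio of the corresponding means is $G(\langle\beta,u\rangle)$, where
$$G(m)=\frac{\sum_iA_im^i/i!}{\sum_iB_im^i/i!},\qquad G''(m)=\frac{A_km^{k-2}}{(k-2)!}+O(m^k)\quad\text{as }m\to0 .$$

Fix a typical $x$. By (A2), the empirical numerator, denominator and their first two $u$-derivatives are within $\tilde O(\sqrt{r/N})$ of their means. These means are $O(1)$, and the mean denominator is at least one. The quotient rule yields
$$\nabla^2g_{S_1}(x)=\varepsilon^2\big[G''(\varepsilon\langle\beta,x\rangle)\beta\beta^\top+\tilde O(\sqrt{r/N})\big]
=A_k\varepsilon^k\Big[\frac{\langle\beta,x\rangle^{k-2}}{(k-2)!}\beta\beta^\top+o(1)\Big].$$
The last step uses $N\ge r^{k-1}L^{C_0}$ with $C_0$ large.

By (C.1), (C.3) and the definition of $\lambda$,
$$|A_k|\varepsilon^k/b=(1+o(1))\sqrt2\,\lambda\,(k-2)!!\,.$$
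Since $A_k$ has the sign of $h$ and $(k-2)!=(k-2)!!\,\mathbb Ez^{k-2}$, this proves (b). ∎

Fix a smooth clipping function $\chi$ with $\chi(y)=y$ for $|y|\le\rho/2$, $|\chi|\le\rho$, $|\chi'|\le1$ and $|\chi''|=O(1/\rho)$.

**Lemma 7.** *On the event of Lemma 6, let $\ell=\chi\circ\ell_1$. For any value $0\le t\le1/\rho$ used in the second round,*
$$\|\mathcal C(\ell^\#)\|_F=\sqrt2+o(1),\qquad \mathcal C(\ell^\#)=\sqrt2\lambda\beta\beta^\top+o(\lambda).$$

*Proof.* The first claim follows from Lemmas 5 and 6(a).

For the second, let $f=\ell_1^\#$ and $\psi(y)=(\chi(y)-\mu)e^{t\chi(y)}/\mathbb Ee^{t\ell^\#}$, with $\mu$ as in Lemma 4. Gaussian integration by parts gives
$$\mathcal C(\ell^\#)=\mathbb E[\psi(f)K]=\mathbb E[\psi'(f)\nabla^2f]+\mathbb E[\psi''(f)\nabla f\nabla f^\top].$$
Both $\psi'$ and $\psi''$ are $O(1)$. Outside a negligible set, $|f|\le2L^{3/2}=o(\rho)$, and there $\psi'(f)=1+o(1)$. By Lemma 6(b), (A3) and the polynomial bounds, the first term is $\sqrt2\lambda\beta\beta^\top+o(\lambda)$.

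For a unit vector $v$, the derivative $\partial_vf$ is odd, so it has mean zero. The Gaussian Poincaré inequality gives $\mathbb E(\partial_vf)^2\le\mathbb E\|\nabla^2f\|_2^2=O(\lambda^2)$. Hence the second term is $O(\lambda^2)=o(\lambda)$. ∎

## D Dynamics of the Spectrum

**Lemma 8.** *Let $\theta,\lambda\to0$ be positive, let $\delta=o(\min\{\theta\lambda^2,r^{-3/4}\})$, and put $R_*=1/(2\theta\lambda)$. Suppose symmetric matrices $M_s$, $2\le s\le r^{3/4}$, satisfy*
$$\|M_s\|_F=1,\qquad M_2=\lambda\beta\beta^\top+o(\lambda),\qquad\|M_{s+1}-\Phi(M_s)\|_F\le\delta .$$
*Then, uniformly in $s$, we have $\|M_s\|_2=O(\lambda)$ for $s\le(1-\eta)R_*$, and $\|M_s-\beta\beta^\top\|_F=o(1)$ for $s\ge(1+\eta)R_*$.*

*Proof.* Let $\lambda_s$ be the top eigenvalue of $M_s$, with unit eigenvector $v_s$. Let $\omega_s\lambda_s$ be the largest magnitude of the other eigenvalues. Initially, $\lambda_2=(1+o(1))\lambda$ and $\omega_2=o(1)$.

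**The gap persists.** Suppose $\lambda_s\ge\lambda/2$ and $\omega_s\le1/2$. Summing over the eigenvalues $m_i$ of $M_s$,
$$\sum_i\frac{m_i^2}{(1-\theta m_i)^4}=1+4\theta\lambda_s^3+O\big(\theta\lambda_s(\omega_s+\theta)\big).$$
For each eigenvalue other than the top one, $\Phi$ multiplies the ratio $|m_i|/\lambda_s$ by
$$\Big(\frac{1-\theta\lambda_s}{1-\theta m_i}\Big)^2\le1-\theta\lambda_s/2 .$$
Weyl's inequality now gives
$$\lambda_{s+1}=\lambda_s+2\theta\lambda_s^2\big(1-\lambda_s^2+O(\omega_s+\theta)\big)+O(\delta),$$
$$\omega_{s+1}\le(1-\theta\lambda_s/2)\,\omega_s+O(\delta/\lambda_s).$$

The second relation preserves the bound $\omega_s\le\omega_2+C\delta/(\theta\lambda^2)=o(1)$, for a large constant $C$. Given this bound, $\lambda_s$ increases whenever $\lambda_s\le1/2$, and it always moves by $O(\theta)$. Both hypotheses thus persist by induction. Uniformly in $s$,
$$1/\lambda_{s+1}=1/\lambda_s-2\theta\big(1-\lambda_s^2+o(1)\big).\tag{D.1}$$

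**The threshold.** For $s\le(1-\eta)R_*$, summing (D.1) gives $1/\lambda_s\ge(\eta-o(1))/\lambda$. This proves the first claim.

Now fix a small $\alpha>0$. By (D.1), $\lambda_s$ reaches $\alpha$ within $(1+o(1))R_*/(1-\alpha^2)$ rounds. While $\lambda_s\le1-\alpha$, its reciprocal falls by at least $\theta\alpha$ per round. It therefore reaches $1-\alpha$ within $1/(\theta\alpha^2)=o(R_*)$ further rounds, and stays above $1-2\alpha$ afterwards. Since $\alpha$ is arbitrary,
$$\|M_s-v_sv_s^\top\|_F^2=2-2\lambda_s=o(1)\qquad\text{for }s\ge(1+\eta)R_* .$$

**The direction.** The map $\Phi$ preserves eigenvectors. By the Davis–Kahan theorem, $v_sv_s^\top$ starts within $o(1)$ of $\beta\beta^\top$ and moves by $O(\delta/\lambda_s)$ per round. Its total movement up to round $2R_*$ is $O(\delta/(\theta\lambda^2))=o(1)$. Afterwards $\lambda_s\ge1/2$, so it moves by a further $O(\delta r^{3/4})=o(1)$. ∎

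## E Proof of Theorem 1

Work on the event of Lemma 6. Whenever $\ell_s\approx_{o(1)}q_{M_s}$, (A1) shows that $\ell_s$ and $\chi\circ\ell_s$ agree on the next $n$ inputs w.o.p. Conditionally on the past, we may thus apply Lemmas 4 and 5 to the even function $\chi\circ\ell_s$. Lemma 5 verifies the norm hypothesis of Lemma 4.

Lemmas 4 and 7 give $\ell_2\approx_{\tilde O(1/r)}q_{M_2}$, with $M_2=\lambda\beta\beta^\top+o(\lambda)$. Inductively, Lemmas 4 and 5 give
$$\ell_s\approx_{\tilde O(1/r)}q_{M_s},\qquad\|M_{s+1}-\Phi(M_s)\|_F\le\delta=\tilde O(1/r)\qquad(2\le s\le r^{3/4}).$$
The accuracy in Lemma 4 does not depend on the input labels, so these bounds do not deteriorate with $s$. A union bound covers all rounds.

We have $\lambda=o(1)$ and $\theta\lambda^2=\tilde\Theta(N/r^k)$. The logarithmic factors here and in $\delta$ do not depend on $C_0$. Taking $C_0$ large gives $\delta=o(\theta\lambda^2)$, so Lemma 8 applies. Since each $\ell_s$ is polynomially bounded, we also have $\|\ell_s-q_{M_s}\|_{L^p}=o(1)$ for every fixed $p$.

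*Part 1.* Lemmas 6(a) and 8 give $\|M_R\|_2=o(1)$. Let $M^\perp=(I-\beta\beta^\top)M_R(I-\beta\beta^\top)$. Then $\|M_R-M^\perp\|_F\le2\|M_R\|_2$, so $\ell_R-q_{M^\perp}\to0$ in every $L^p$. Continuity and polynomial growth of $F$ give $\mathbb E|F(\ell_R)-F(q_{M^\perp})|=o(1)$. The variable $q_{M^\perp}(x)$ is independent of $y$, so $\mathbb E|F(q_{M^\perp})-y|\ge\mathcal E_0$.

*Part 2.* Lemma 8 gives $\ell_R-q_{\beta\beta^\top}\to0$ in every $L^p$, and $q_{\beta\beta^\top}(x)=\mathrm{He}_2(\langle\beta,x\rangle)/\sqrt2$. For matched $F$, it follows that $\mathbb E|F(\ell_R(x))-\sigma_*(\langle\beta,x\rangle)|=o(1)$.

*Part 3.* With $t=0$, the recursion above holds with $\Phi(M_s)=M_s$. Hence $\|M_R\|_2\le\|M_2\|_2+\delta r^{3/4}=o(1)$ for $R\ge2$, and the argument for Part 1 applies. ∎

## F Proof of Proposition 3

Condition on $x$ and $\beta$. Let $v$ be a unit vector along $\Gamma x$, chosen as a function of $x$, and put $m=\langle v,\beta\rangle$. The predictor sees the prompt only through the pairs $(y_i,u_i)$, where $u_i=\langle v,x_i\rangle$.

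By Mehler's formula and the definition of $k$, one pair has density
$$1+\sum_{j\ge k}\frac{m^j}{j!}\,\mathbb E[\mathrm{He}_j(z)\mid y]\,\mathrm{He}_j(u)$$
relative to the product of its marginals. This product law does not depend on $(x,\beta)$. When $m^2\le1/2$, the $\chi^2$-divergence from it is at most $\sum_{j\ge k}m^{2j}\le2m^{2k}$. By Pinsker's inequality, the $N$ pairs are then within total variation distance $\sqrt{Nm^{2k}}$ of $N$ draws from the product law.

Since $\mathbb E_\beta m^{2k}=O(r^{-k})$ and $N=o(r^k)$, the average distance is $o(1)$. Clip the prediction and the label to $[-B,B]$, which cannot increase the error. At a cost of $o(1)$, we may now take the pairs to be independent of $(x,y)$.

The projection of $x$ onto the task subspace has norm $(1+o(1))\sqrt r$ with probability $1-o(1)$. Given such an $x$, the variable $\langle\beta,x\rangle$ converges in law to $\mathcal N(0,1)$. The clipped error is therefore at least $\min_c\mathbb E|c-\operatorname{clip}_B(y)|-o(1)$. Letting $B\to\infty$ completes the proof. ∎
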